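# Fair Center Clustering with Fair Outliers, Offline and in Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fair center problem, each color may supply only a prescribed number of centers. We study the variant in which the points are also split into $g$ groups, each with its own budget of outliers. For fixed $g$, the best polynomial-time approximation ratio known for this variant, even offline, was $O(2^g)$. We give a randomized $7$-approximation that respects all quotas and budgets exactly. It runs in time $N^{O(g^4)}$ on inputs of size $N$, for any number of colors and centers, and it extends to matroids given by a matrix. The main tool is a random partition of the input that does not depend on the constraint on the centers. We derive sliding-window algorithms with ratio $7+\varepsilon$ for bounded doubling dimension and $27+\varepsilon$ in general metrics. Given bounds on the pairwise distances, their number of stored points and their update and query times are independent of the window size.

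## 1 Introduction

Center-based clustering is a standard way to summarize a dataset by a few of its points. Under the $k$-center objective, a summary is good when every point is close to one of $k$ centers. A single stray point can dominate this objective, so one usually allows some *outliers* to remain uncovered.

When the points describe people, such a summary can be unfair in two ways. One part of the population may supply too many centers, which *fair center* prevents by imposing quotas. A small part of the population may also be discarded altogether as outliers. This is prevented by giving each group its own outlier budget, a requirement that we call *fair outliers*.

Ceccarello, Pietracaprina, Pucci and Visonà [7] gave the first sliding-window algorithm for fair center. They asked for an extension to outliers, and in particular to fairly chosen outliers. Their method maintains a small coreset, runs a sequential algorithm on it, and inherits the ratio of that algorithm. For fair outliers the coreset is easy to adapt. The obstacle is the sequential problem, for which the known polynomial-time ratio grows exponentially with the number of groups. This paper removes that dependence.

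### 1.1 Related work

Without outliers, fair center and its generalization to matroid constraints have $3$-approximations [9, 16]. For a matroid constraint and a single outlier budget, Chen et al. [9] obtained ratio $7$. This was improved to $3$ by Harris et al. [13] and by Chakrabarty and Negahbani [8], whose reduction applies to every down-closed constraint. In the supplier version, where centers are chosen from a separate set, ratios below $3$ are NP-hard even without outliers [14].

Group-wise budgets were introduced by Bandyapadhyay et al. [4] under the name *colorful $k$-center*. When only the total number of centers is limited and $g$ is constant, Anegg et al. [2] obtain ratio $4$ and Jia et al. [15] obtain ratio $3$. If $g$ is part of the input, achieving any finite ratio is NP-hard [2]. Fair outliers have also been studied for facility location and $k$-median [11].

The closest work is that of Anegg, Vargas Koch and Zenklusen [3], who combine group-wise budgets with constraints on the centers. For constant $g$ they obtain ratio $7$ under a knapsack constraint. Under a linear matroid, and hence under quotas, they give a randomized algorithm with ratio $O(2^g)$. Their work leaves open whether the ratio for matroids can be made independent of $g$, and we know of no later improvement.

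Sliding-window $k$-center is studied in [10, 12], and with a single outlier budget in [5, 18]. Kale [17] treats matroid center with one budget in insertion-only streams. For sliding-window fair center without outliers, [7] obtains ratio $3+\varepsilon$ in doubling metrics and $31+O(\varepsilon)$ in general metrics.

### 1.2 Our contribution

Let $k$ be the sum of the quotas and $z$ the sum of the budgets. All the approximation guarantees below hold with probability at least $2/3$, which can be amplified by repetition. The running times are polynomial for every fixed $g$.

- We give a **$7$-approximation for fair center with fair outliers**, running in time $N^{O(g^4)}$. It also applies to the supplier version, and to any matroid represented over $\mathbb Q$ or a finite field (Corollary 1). This replaces the ratio $O(2^g)$ of [3] by an absolute constant. If each budget may be exceeded by a factor $1+\varepsilon$, for fixed $\varepsilon>0$, the ratio is $3$.
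- We prove a dichotomy for **arbitrary constraints on the centers**. For fixed $g$, if the supplier version has a randomized polynomial-time algorithm with any finite ratio, then it has one with ratio $7$ (Corollary 2).
- We give **sliding-window algorithms** for fair center with fair outliers, assuming known distance bounds with ratio $\Delta$ (Theorem 3). If every window has doubling dimension at most $D$, we obtain ratio $7+\varepsilon$ with $O((k+z+g)^2(160/\varepsilon)^D\log 2\Delta)$ stored points. In general metrics we obtain ratio $27+\varepsilon$ with $O((k+z+g)^2\varepsilon^{-1}\log 2\Delta)$ stored points.

We follow the plan of [3]: partition the input into blocks of small diameter, then select blocks with an exact algebraic algorithm. The new ingredient is the partition (Theorem 1). The construction in [3] handles one group at a time and multiplies the diameter at each step. Ours has two levels for every $g$.

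Both levels use random pivoting, familiar from correlation clustering [1]. Compared with an unknown optimal solution, each pivot gains some points or loses some. For a single group, the expected gain and loss are equal. For several groups, two observations apply:

1. Expected gains and losses can be balanced approximately, in all groups at once, by a schedule with only $O_g(\log N)$ bits. Such a schedule can be guessed.
2. No pivot gains in one group while losing in another. This gives an inverse-polynomial probability that the random fluctuations harm no group.

The remaining deficit is a small fraction of the loss, and the second level recovers it. The sliding-window part adapts known techniques from [5, 7, 10, 18].

**Organization of the paper.** Section 2 gives the definitions. Section 3 describes and analyzes the sequential algorithm, and Section 4 does the same for sliding windows. Section 5 lists open questions.

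## 2 Preliminaries

**Problem definition.** An instance of *$\mathcal F$-supplier with fair outliers* consists of:

- finite sets $X$ of *clients* and $F$ of *facilities* in a metric space, where several elements may share a position;
- a partition of $X$ into *groups* $X_1,\dots,X_g$, with integer budgets $z_1,\dots,z_g\ge0$;
- a family $\mathcal F\subseteq 2^F$ of feasible sets.

The *radius* of $C\subseteq F$ is the least $r\ge0$ such that, for every $j$, at most $z_j$ clients $x\in X_j$ have $d(x,C)>r$. We seek $C\in\mathcal F$ of minimum radius $\mathrm{OPT}$, and we assume that $\mathrm{OPT}$ is finite. Put $z=\sum_j z_j$ and $N=\max\{|F|+|X|,g,5\}$. Overlapping groups reduce to disjoint ones by making a copy of each client for each of its groups.

In *fair center with fair outliers*, $X$ and $F$ are copies of one point set. Every point has one of $\ell$ *colors*, and a set is feasible if it contains at most $k_i$ points of color $i$, for each $i$. Put $k=\sum_i k_i$. Colors and groups may coincide or be unrelated, and $\ell$ is unrestricted.

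**The selection problem.** Let $\mathcal P$ be a partition of $F\cup X$ into *blocks*. A client is *covered by $C\subseteq F$ in $\mathcal P$* if its block contains a facility of $C$. Given $\mathcal P$ and integers $m_1,\dots,m_g$, the *selection problem* asks for a set $C\in\mathcal F$ that covers at least $m_j$ clients of $X_j$ in $\mathcal P$ for every $j$, if one exists.

**Doubling metric spaces.** A set has doubling dimension at most $D$ if each of its balls can be covered by $2^D$ balls of half the radius.

**Sliding windows model.** One point arrives at each step, together with its color and group. The window $W_t$ consists of the last $n$ points at time $t$, which are called *active*. A query must return a feasible set of active points, whose radius is measured on $W_t$. We assume known bounds $d_{\min}$ and $d_{\max}$ on the positive pairwise distances, and put $\Delta=d_{\max}/d_{\min}$. Space is measured in stored points, each with its color, group and arrival time. Stored points need not be active.

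## 3 Fair center with fair outliers

### 3.1 Algorithm

The partitioning procedures take a bipartite graph $H$ between facilities and clients. Two clients are *linked* if they are adjacent to a common facility. None of the procedures uses $\mathcal F$ or the budgets.

**Procedure $\mathrm{Pivot}(H,\text{order})$.** Scan the clients in the given order. When the current client $a$ is still unassigned, make it a *pivot* and form a block from:

- the client $a$;
- all facilities adjacent to $a$;
- all unassigned clients linked to $a$.

At the end, each remaining facility forms a singleton block. No two pivots are linked, so the blocks are disjoint.

**Procedure $\mathrm{Balanced}(H,\varepsilon)$**, for $\varepsilon\in(0,1]$. Put $\eta=\varepsilon/2$ and define the *breakpoints*
$$\theta_0=0,\qquad \theta_s=\frac{(1+\eta)^{s-1}}{4N^2}\quad(1\le s\le T),$$
where $T$ is the least index with $\theta_T\ge N^2$. Thus $T=O(\varepsilon^{-1}\log N)$.

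1. Every client $x$ draws an independent exponential variable $E_x$ of mean $1$. Every group $i$ has a *timer* $\tau_i$, initially $0$. The group is *finished* when $\tau_i=\theta_T$.
2. Perform $gT$ rounds. In each round, pick an unfinished group $i$ uniformly at random and increase $\tau_i$ continuously to the next breakpoint. A client $x\in X_i$ *rings*, and is appended to the order, when $\tau_i$ reaches $E_x$.
3. Append any remaining clients and return $\mathrm{Pivot}(H,\text{order})$.

**Procedure $\mathrm{Partition}(H)$.**

1. Compute $\mathcal P_0=\mathrm{Balanced}(H,1/(2g^2))$. Its blocks are the *first-level blocks*.
2. Draw $32g^4$ independent uniform elements of $F\cup\{\bot\}$, and let $F_0$ be the set of facilities drawn. For each $f\in F_0$ in turn, form a final block from $f$ and all clients within distance $5$ of $f$ in $H$ that are not yet in a final block. Call these clients *reserved*. Remove $F_0$ and the reserved clients from the first-level blocks.
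3. Give each first-level block an independent uniform *label* in $\{1,\dots,g\}$. Let $Y_j$ be the set of clients of $X_j$ that remain in blocks with label $j$.
4. For each $j$, build a bipartite graph $H_j$. Its clients are $Y_j$, and its facilities are the first-level blocks with label $j$. A client is adjacent to a block if it is adjacent in $H$ to a facility remaining in that block. Run $\mathrm{Pivot}$ on $H_j$ with a uniformly random order.
5. Each block returned for $H_j$ consists of some clients of $Y_j$ and some first-level blocks $B$. Form a final block from these clients and the sets $B\setminus Y_j$. Return all nonempty final blocks.

The final blocks partition $F\cup X$. Note that the facilities remaining in a first-level block are never separated from one another.

**Main algorithm.** Consider $r=0$ and all facility–client distances $r$, in increasing order. Let $H$ join $f$ and $x$ when $d(f,x)\le r$. Run $\mathrm{Partition}(H)$ independently $N^{O(g^4)}$ times. For each output, solve the selection problem with $m_j=|X_j|-z_j$. Return the first set found.

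Real random variables are only a convenience. The order depends on them only through the interval between breakpoints that contains each $E_x$, and through a uniform permutation within each interval and group. These choices can be sampled with exponentially small total variation error in polynomial time.

### 3.2 Analysis

Fix any set $Z\subseteq F$, unknown to the procedures, and let $U$ be the set of clients adjacent to $Z$. Given a partition, a client is *gained* if it is covered by $Z$ and lies outside $U$. It is *lost* if it lies in $U$ and is not covered by $Z$. Let $G_j$ and $L_j$ count the gained and lost clients of $X_j$. Then $Z$ covers exactly
$$|U\cap X_j|+G_j-L_j$$
clients of $X_j$.

In $\mathrm{Pivot}$, the block of a pivot $a$ meets $Z$ if and only if $a\in U$. Hence a pivot in $U$ gains the unassigned clients outside $U$ that are linked to it, and loses nothing. A pivot outside $U$ loses the unassigned clients of $U$ that are linked to it, and gains nothing.

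We first treat a single group.

**Lemma 1.**

(a) *In every output of $\mathrm{Pivot}$, a facility and a client in the same block are at distance at most $3$ in $H$.*

(b) *Suppose that there are at most $N$ clients and the order is uniformly random. With probability at least $1/(N+1)$, the set $Z$ covers at least $|U|$ clients.*

*Proof.* The facilities of a block are adjacent to its pivot, and its clients are within distance $2$ of the pivot. This proves (a).

For (b), condition on the pivots chosen so far. The next pivot is uniform among the $q$ unassigned clients. Let $M$ count the linked pairs of unassigned clients with exactly one member in $U$. The expected gain and the expected loss of the next pivot are both $M/q$.

The total gain minus the total loss is therefore an integer with mean $0$ and value at most $N$. If it is nonnegative with probability $p$, then $0\le Np-(1-p)$, so $p\ge1/(N+1)$. ∎

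With several groups, a linked pair may trade a client of one group for a client of another. The next lemma controls these trades.

**Lemma 2.** *With probability at least $\frac12(8N)^{-g}g^{-gT}$, the output of $\mathrm{Balanced}(H,\varepsilon)$ satisfies $L_j\le(1+\varepsilon)G_j$ for every $j$.*

*Proof.* Run $\mathrm{Pivot}$ concurrently with the timers, so that an unassigned client becomes a pivot when it rings. We analyze a *steered run*, in which the group of each round is chosen by a deterministic rule that knows $U$ and the past. At the end we account for the probability that the random choices agree with this rule.

At any moment, let $M_{ij}$ be the number of linked pairs $(u,c)$ of unassigned clients with $u\in X_i\cap U$ and $c\in X_j\setminus U$. Let $G_j$ and $L_j$ denote the gains and losses so far. While timer $i$ runs, every unassigned client of $X_i$ rings at rate $1$, by memorylessness. So $G_j$ and $L_j$ grow at expected rates $M_{ij}$ and $M_{ji}$, respectively. Define
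$$\widehat G_j=\sum_i\int M_{ij}\,d\tau_i,\qquad \widehat L_j=\sum_i\int M_{ji}\,d\tau_i,$$
where the integrals extend over the run so far.

We abort the steered run if a group finishes while one of its clients is unassigned. This can happen only in the event
$$\mathcal E=\{E_x>\theta_T\text{ for some }x\}.$$
Since $N\ge\max\{g,5\}$,
$$\Pr[\mathcal E]\le Ne^{-N^2}\le\tfrac12(8N)^{-g}.\tag{1}$$

*Step 1: the steering rule.* The rule keeps *shadow timers* $\tau_i^*$, initially $0$, which move only between rounds.

Before a round, restrict the matrix $(M_{ij}-M_{ji})$ to the unfinished groups. This matrix is skew-symmetric, so the zero-sum game that it defines has value $0$. Hence there is a probability vector $\lambda$ on the unfinished groups such that
$$\sum_i\lambda_i(M_{ij}-M_{ji})\ge0\tag{2}$$
for every unfinished $j$. A finished group has no unassigned clients, so (2) holds for finished $j$ as well.

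Move $\tau^*$ in direction $\lambda$ until, for some unfinished $i$, the value $\tau_i^*$ equals the next breakpoint after $\tau_i$. This move may have length zero. Choose the least such $i$ for the round. The round then brings $\tau_i$ up to $\tau_i^*$.

At all times, $\tau_i\le\tau_i^*$ and both values lie between the same two consecutive breakpoints. Thus
$$\tau_i\le\tau_i^*\le(1+\eta)\tau_i+\theta_1.\tag{3}$$

*Step 2: the expected gains and losses are balanced.* Define $G_j^*$ and $L_j^*$ like $\widehat G_j$ and $\widehat L_j$, with $d\tau_i^*$ in place of $d\tau_i$. The matrix $M$ is constant while the shadow timers move. Therefore (2) gives $L_j^*\le G_j^*$ at all times.

Each pair is counted by $M$ from the start until one of its members is assigned, and never afterwards. Its contribution to any of our integrals is therefore the value of the relevant timer when the pair stops being counted, or the current value if it is still counted. We can thus apply (3) pair by pair. There are at most $N^2$ pairs and $N^2\theta_1=1/4$, so at all times
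$$\widehat L_j\le L_j^*\le G_j^*\le(1+\eta)\widehat G_j+\tfrac14.\tag{4}$$

*Step 3: the fluctuations.* Put
$$V_j=\tfrac14+(1+\eta)(G_j-\widehat G_j)-(L_j-\widehat L_j),\qquad \Phi(V)=\prod_{j=1}^g\max\{V_j,0\}.$$
By (4),
$$V_j\le\tfrac12+(1+\eta)G_j-L_j\le2N.\tag{5}$$
Stop the process when some $V_j\le0$, when the run is aborted, or when all rounds are complete. We claim that the stopped process $\Phi(V)$ is a submartingale.

Suppose that timer $i$ is running and all $V_j$ are positive. For an unassigned client $a\in X_i$, let $J(a)\in\mathbb R^g$ be the jump of $V$ if $a$ rings. Summing over these clients gives
$$\sum_aJ_j(a)=(1+\eta)M_{ij}-M_{ji}.$$
So between jumps, $V$ moves with velocity $-\sum_aJ(a)$. The expected rate of change of $\Phi(V)$ is therefore
$$\sum_a\Big(\Phi(V+J(a))-\Phi(V)-\nabla\Phi(V)\cdot J(a)\Big).\tag{6}$$

The coordinates of $J(a)$ are all nonnegative if $a\in U$, and all nonpositive otherwise. For real numbers $x_1,\dots,x_g$ that are all nonnegative or all nonpositive,
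$$\prod_j\max\{1+x_j,0\}\ge1+\sum_jx_j.$$
Indeed, if some $x_j\le-1$, then the right side is nonpositive. Otherwise this is the Weierstrass product inequality, which follows by induction. Taking $x_j=J_j(a)/V_j$ and multiplying by $\Phi(V)$ shows that every term of (6) is nonnegative.

The process is bounded, has bounded duration, and has at most $N$ jumps. Dynkin's formula now proves the claim. In particular, at the stopping time,
$$\mathbb E\,\Phi(V)\ge4^{-g}.$$
By (5), $\Phi(V)\le(2N)^g$. So with probability at least $(8N)^{-g}$, all $V_j$ are positive at the stopping time. By (1), with probability at least $\frac12(8N)^{-g}$ this holds and $\mathcal E$ does not occur. In that event all rounds are completed and every client is assigned.

*Step 4: conclusion.* In that event, (5) gives $L_j-G_j<\eta G_j+\frac12$. If $L_j\le G_j$, there is nothing to prove. Otherwise $L_j-G_j\ge1$, and so
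$$\tfrac12(L_j-G_j)\le L_j-G_j-\tfrac12<\eta G_j.$$
Hence $L_j\le(1+\varepsilon)G_j$.

Finally, fix values of the $E_x$ for which the steered run succeeds. They determine its sequence of $gT$ groups. Procedure $\mathrm{Balanced}$ chooses exactly this sequence with probability at least $g^{-gT}$. ∎

We can now prove the main structural result.

**Theorem 1.** *Let $H$ be any bipartite graph between facilities and clients, with the clients split into $g$ groups. Procedure $\mathrm{Partition}(H)$ runs in polynomial time, and its output has the following properties.*

(i) *A facility and a client in the same block are at distance at most $7$ in $H$.*

(ii) *Fix any $Z\subseteq F$, and let $U$ be the set of clients adjacent to $Z$. With probability at least $N^{-O(g^4)}$, the set $Z$ covers at least $|U\cap X_j|$ clients of $X_j$ for all $j$ simultaneously.*

*Proof.* The time bound is immediate. All distances below are measured in the original graph $H$.

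(i) The blocks of step 2 satisfy the bound by construction. A final block contained in a single first-level block satisfies it by Lemma 1(a). Every other final block comes from a pivot $b$ of some $H_j$.

Let $B$ be a first-level block merged into the block of $b$. Then $b$ is adjacent to a facility of $B$. Either $B$ is a singleton facility, or all its facilities are adjacent to its original pivot. In both cases, $b$ is:

- within distance $3$ of every facility of $B$;
- within distance $4$ of every client of $B$;
- within distance $4$ of every client adjacent to a facility of $B$.

Every client linked to $b$ in $H_j$ is of the last kind, for some such $B$. So all facilities of the final block are within distance $3$ of $b$, and all its clients are within distance $4$ of $b$. This proves (i).

(ii) We condition on four events in turn. The terms *gained* and *lost*, and the numbers $G_j$ and $L_j$, refer to $\mathcal P_0$.

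*Event 1: the deficit is small.* We apply Lemma 2 with $\varepsilon=1/(2g^2)$, so that $T=O(g^2\log N)$. With probability at least $N^{-O(g^3\log 2g)}$,
$$L_j-G_j\le\frac{L_j}{2g^2}\qquad\text{for all }j.\tag{7}$$
Here we used that $L_j-G_j\le\varepsilon G_j\le\varepsilon L_j$ whenever $L_j>G_j$. Fix such a partition $\mathcal P_0$.

*Event 2: concentrated losses are reserved.* For each lost client $u$, fix an adjacent facility $f(u)\in Z$. The two *ends* of $u$ are its own first-level block, which misses $Z$, and the first-level block of $f(u)$, which meets $Z$.

Call a block *heavy* if, for some $j$, it is an end of more than $L_j/(16g^3)$ lost clients of $X_j$. Each lost client has two ends, so there are at most $32g^4$ heavy blocks. For each heavy block, choose one lost client $u$ having that block as an end, and take the facility $f(u)$. With probability at least $(N+1)^{-32g^4}$, the set $F_0$ consists of exactly these facilities. Assume this, so that $F_0\subseteq Z$.

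We claim that every lost client $u'$ with a heavy end $B$ is reserved. Let $u$ be the client chosen for $B$.

- If $B$ misses $Z$, then $u,u'\in B$. They are within distance $4$ of each other, so $u'$ is within distance $5$ of $f(u)$.
- If $B$ meets $Z$, then $f(u),f(u')\in B$. They are within distance $2$ of each other, so $u'$ is within distance $3$ of $f(u)$.

*Event 3: enough lost clients receive the right labels.* Call a lost client of $X_j$ *rescued* if it is reserved or if both of its ends have label $j$. Let $R_j$ be the number of rescued clients of $X_j$, and suppose that $L_j>0$.

An unreserved lost client is rescued with probability $g^{-2}$. Hence $\mathbb E R_j\ge L_j/g^2$. Such a client has no heavy end, so it shares an end with at most $L_j/(8g^3)$ lost clients of $X_j$, itself included. The rescue indicators of two unreserved clients are independent if the clients share no end, and have covariance at most $g^{-2}$ otherwise. Therefore
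$$\operatorname{Var}R_j\le\frac{L_j^2}{8g^5}.$$
By Chebyshev's inequality,
$$\Pr\Big[R_j<\frac{L_j}{2g^2}\Big]\le\frac{L_j^2/(8g^5)}{L_j^2/(4g^4)}=\frac1{2g}.$$
So with probability at least $1/2$,
$$R_j\ge\frac{L_j}{2g^2}\qquad\text{for all }j.\tag{8}$$
Groups with $L_j=0$ satisfy (8) trivially. Fix labels for which (8) holds.

*Event 4: the second level succeeds.* Let $Z_j$ be the set of first-level blocks with label $j$ that still contain a facility of $Z$. Let $U_j\subseteq Y_j$ be the set of clients adjacent to $Z_j$ in $H_j$. Apply Lemma 1(b) independently to each $H_j$. With probability at least $(N+1)^{-g}$, for every $j$ the set $Z$ covers at least $|U_j|$ clients of $Y_j$ in the final partition.

*Counting the covered clients.* All four events occur with probability at least $N^{-O(g^4)}$. Assume that they do, and fix $j$.

Let $X_j'$ consist of the clients of $X_j$ that are covered by $Z$ in $\mathcal P_0$ or are rescued. By (7) and (8),
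$$|X_j'|=|U\cap X_j|+G_j-L_j+R_j\ge|U\cap X_j|.$$
We show that every client of $X_j'\setminus Y_j$ is covered in the final partition, and that $X_j'\cap Y_j\subseteq U_j$. Together with Event 4, this shows that at least $|X_j'|$ clients of $X_j$ are covered.

Reserved clients lie outside $Y_j$, and they are covered because $F_0\subseteq Z$. Now let $x\in X_j'$ be unreserved. No facility within distance $5$ of $x$ was removed in step 2. There are two cases.

- Suppose that $x$ is rescued. Its own block has label $j$, so $x\in Y_j$. The block of $f(x)$ also has label $j$ and still contains $f(x)$. Hence $x\in U_j$.
- Suppose that $x$ is covered in $\mathcal P_0$, and let $B$ be its first-level block. By Lemma 1(a), $B$ lost no facility in step 2, so it still meets $Z$. If $x\notin Y_j$, then $x$ stays with the facilities of $B$ and is covered. If $x\in Y_j$, then $B\in Z_j$. By the definition of $\mathrm{Pivot}$, the client $x$ is adjacent to a facility of $B$, so $x\in U_j$.

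This proves (ii). ∎

**Theorem 2.** *Consider $\mathcal F$-supplier with fair outliers, for an arbitrary family $\mathcal F$. Each of the following can be computed with probability at least $2/3$, with polynomial work per call to a solver for the selection problem.*

(a) *A feasible set of radius at most $7\,\mathrm{OPT}$, using $N^{O(g^4)}$ calls.*

(b) *For $\varepsilon\in(0,1]$, a feasible set that leaves at most $(1+\varepsilon)z_j$ clients of each $X_j$ at distance greater than $3\,\mathrm{OPT}$, using $N^{O(\varepsilon^{-1}g\log 2g)}$ calls.*

*Proof.* (a) By Theorem 1(i) and the triangle inequality, any set found for the value $r$ has radius at most $7r$. For $r=\mathrm{OPT}$, let $Z$ be an optimal solution. Then $|U\cap X_j|\ge|X_j|-z_j$ for all $j$. By Theorem 1(ii), each repetition produces a feasible selection instance with probability at least $N^{-O(g^4)}$. Sufficiently many repetitions give the claim.

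(b) Use $\mathrm{Balanced}(H,\varepsilon)$ in place of $\mathrm{Partition}(H)$, and set $m_j=|X_j|-\lfloor(1+\varepsilon)z_j\rfloor$. For $r=\mathrm{OPT}$ and an optimal $Z$, we have $G_j\le|X_j\setminus U|\le z_j$. In the event of Lemma 2, the number of clients of $X_j$ not covered by $Z$ is
$$|X_j\setminus U|+L_j-G_j\le(1+\varepsilon)z_j.$$
Lemma 1(a) gives the distance bound, and Lemma 2 gives the number of repetitions. ∎

For linear matroids, selection is solved by the exact-weight method of Camerini, Galbiati and Maffioli [6], which is also used in [3]. We include the argument for completeness.

**Lemma 3.** *Suppose that $\mathcal F$ consists of the independent sets of columns of a given matrix $A$ over $\mathbb Q$ or a finite field. Then selection can be solved, with exponentially small error probability, in time $N^{O(g)}$ times a polynomial in the size of $A$.*

*Proof.* Subsets of feasible sets are feasible, so it suffices to consider sets with at most one facility per block. Give a facility $f$ in block $B$ the weight
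$$w(f)=\sum_j|B\cap X_j|\,(N+1)^{j-1}.$$
For a set $C$ with at most one facility per block, the base-$(N+1)$ digits of $w(C)$ are its coverage counts. We check $C=\emptyset$ directly, and then try every size $s\ge1$.

Let $P$ be the block–facility incidence matrix. Let $R$ and $R'$ be matrices of indeterminates with $s$ rows each. Put $\Lambda=\operatorname{diag}(x_fy^{w(f)})$, for further indeterminates $x_f$ and $y$. By the Cauchy–Binet formula,
$$\det\big(RA\,\Lambda\,(R'P)^{\mathsf T}\big)=\sum_{|C|=s}\det(RA_C)\det(R'P_C)\,y^{w(C)}\prod_{f\in C}x_f.$$
The term of $C$ is nonzero exactly when $C$ is feasible and has at most one facility per block. Distinct terms cannot cancel, since their monomials in the $x_f$ differ. So the coefficient of $y^w$ is a nonzero polynomial, of degree $3s$, exactly when such a set of size $s$ and weight $w$ exists.

Substitute random values for all indeterminates except $y$, using an extension field if necessary. Compute the resulting polynomial in $y$, which has degree $N^{O(g)}$. By the Schwartz–Zippel lemma, repeating this identifies all attainable weights with high probability. Choose one whose digits meet the demands. To recover $C$, go through the facilities and delete each one whose deletion leaves that size and weight attainable. ∎

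Quotas are represented over $\mathbb Q$ by a direct sum of Vandermonde matrices, one for each color. Theorem 2 and Lemma 3 therefore give the following.

**Corollary 1.** *Fair center with fair outliers has a randomized $7$-approximation running in time $N^{O(g^4)}$. The same holds for the supplier version under any matroid given by a matrix over $\mathbb Q$ or a finite field, with an additional factor polynomial in the size of the matrix. In both cases, ratio $3$ with budgets $(1+\varepsilon)z_j$ is achievable in randomized polynomial time for fixed $g$ and $\varepsilon$.*

**Corollary 2.** *Fix $g$ and any class of families $\mathcal F$. If $\mathcal F$-supplier with fair outliers has a randomized polynomial-time algorithm with some finite ratio on this class, then it has one with ratio $7$.*

*Proof.* Given a selection instance, place the elements of each block at one position, and put distinct blocks at distance $1$. Set $z_j=|X_j|-m_j$. The solutions of the selection instance are exactly the feasible sets of radius $0$. An algorithm with finite ratio therefore solves selection, and its error probability can be reduced by repetition. Now apply Theorem 2(a). ∎

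## 4 Fair outliers for sliding windows

### 4.1 Algorithm

Fix $\beta\in(0,1]$ and $\delta\in(0,2]$. The set $\Gamma$ of *guesses* contains $0$ and the values $d_{\min}(1+\beta)^i$, for $i=0,1,\dots$, up to the first one that is at least $d_{\max}$. For each guess $\gamma$, the stream is cut into consecutive *epochs*. As in [7], one set of attractors validates the guess, and a second set defines the coreset.

**Update procedure.** The current epoch of $\gamma$ has two sets $AV$ and $A$, initially empty. A new point $p$ is processed as follows.

1. If $d(p,AV)>2\gamma$, add $p$ to $AV$.
2. If $d(p,A)>\delta\gamma$, add $p$ to $A$. Assign $p$ to an attractor $a(p)\in A$ within distance $\delta\gamma$. The points assigned to one attractor form its *cell*.
3. For each cell, retain as *representatives* its $k_i$ newest points of each color $i$ and its $z_j+1$ newest points of each group $j$.
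4. Close the epoch if $|AV|=k+z+1$ or if it has received $n$ points.

Only the current epoch and the last closed epoch are stored.

**Query procedure.** A guess is *valid* if every point of $W_t$ arrived during its stored epochs. Take the smallest valid guess $\hat\gamma$, and let $Q$ be the set of its active representatives.

Build a supplier instance with the original quotas and budgets. Each $q\in Q$ gives a client at the position of $q$, and a facility of the same color as $q$ at the position of $a(q)$. Apply Corollary 1, and return the points of $Q$ whose facilities are chosen.

### 4.2 Analysis

Let $\mathrm{OPT}$ be the optimal radius for $W_t$.

**Lemma 4.** *A valid guess exists, and $\hat\gamma\le(1+\beta)\mathrm{OPT}$.*

*Proof.* Suppose that $\gamma$ is invalid. Then $W_t$ contains the last closed epoch and an earlier point. That epoch has fewer than $n$ points, so it was closed because of $k+z+1$ points at pairwise distances greater than $2\gamma$. This cannot happen for the largest guess, which is therefore valid.

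An optimal solution covers at least $k+1$ of those points within distance $\mathrm{OPT}$. Two of them share a center, so $\mathrm{OPT}>\gamma$.

If $\hat\gamma>d_{\min}$, apply this to the preceding guess. If $\hat\gamma=d_{\min}$, then guess $0$ is invalid, so $\mathrm{OPT}>0$ and hence $\mathrm{OPT}\ge d_{\min}$. The case $\hat\gamma=0$ is trivial. ∎

**Lemma 5.** *With probability at least $2/3$, the query returns a feasible set whose radius on $W_t$ is at most $7\,\mathrm{OPT}+10\delta\hat\gamma$.*

*Proof.* Suppose that an optimal solution has $s\le k_i$ centers of color $i$ in some cell. The $s$ newest points of that color in the cell are active and retained. Replace the centers by the facilities of these points, for every cell and color. This preserves the quotas and moves each center by at most $\delta\hat\gamma$. Since $Q\subseteq W_t$, the supplier instance has optimum at most $\mathrm{OPT}+\delta\hat\gamma$.

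With probability at least $2/3$, Corollary 1 finds a solution of radius $\rho\le7(\mathrm{OPT}+\delta\hat\gamma)$ for this instance. Let $C\subseteq Q$ be the corresponding points. For each $j$, all but at most $z_j$ points of group $j$ in $Q$ are within distance $\rho+\delta\hat\gamma$ of $C$.

Now let $x\in W_t\setminus Q$ belong to group $j$. Its cell retains $z_j+1$ newer points of that group, all of them active. One of these is within distance $\rho+\delta\hat\gamma$ of $C$. A cell has diameter at most $2\delta\hat\gamma$, so $d(x,C)\le\rho+3\delta\hat\gamma$.

Hence $C$ has radius at most $\rho+3\delta\hat\gamma\le7\,\mathrm{OPT}+10\delta\hat\gamma$ on $W_t$. ∎

**Theorem 3.** *Let $\varepsilon\in(0,1]$, and suppose that $d_{\min}$ and $d_{\max}$ are known. Fair center with fair outliers has sliding-window algorithms with the following guarantees.*

(a) *If every window has doubling dimension at most $D$, the ratio is $7+\varepsilon$ and the number of stored points is*
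$$m=O\big((k+z+g)^2(160/\varepsilon)^D\log 2\Delta\big).$$
*The algorithm need not know $D$.*

(b) *In every metric, the ratio is $27+\varepsilon$ and the number of stored points is*
$$m=O\big((k+z+g)^2\varepsilon^{-1}\log 2\Delta\big).$$

*In both cases, updates are deterministic and take $O(m)$ operations. A query takes time $m^{O(g^4)}$. With probability at least $2/3$, it achieves the stated ratio while respecting all quotas and budgets exactly.*

*Proof.* For (a), take $\beta=1$ and $\delta=\varepsilon/20$. For (b), take $\beta=\varepsilon/20$ and $\delta=2$. By Lemmas 4 and 5, the ratio is at most $7+10\delta(1+\beta)$. This equals $7+\varepsilon$ and $27+\varepsilon$, respectively.

There are $O(\beta^{-1}\log 2\Delta)$ guesses, two stored epochs per guess, and at most $k+z+g$ representatives per cell. It remains to count the cells of an epoch.

If $\delta=2$ or $\gamma=0$, then $A=AV$, so there are at most $k+z+1$ cells. This settles (b).

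For (a) with $\gamma>0$, the epoch lies inside some window and is covered by at most $k+z+1$ balls of radius $2\gamma$. Applying the doubling property $\lceil\log_2(4/\delta)\rceil$ times covers each of them by at most $(8/\delta)^D$ balls of radius at most $\delta\gamma/2$. Each small ball contains at most one point of $A$. So there are at most $(k+z+1)(160/\varepsilon)^D$ cells.

An update scans the stored points a constant number of times. The query time follows from Corollary 1. ∎

## 5 Conclusions

For any fixed number of groups, quotas on the centers and budgets on the outliers can be enforced together with ratio $7$ in randomized polynomial time. This removes the exponential dependence on $g$ from the ratio in [3], and it gives the extension to fairly chosen outliers proposed in [7].

We have not determined the best ratio for exact budgets, which for the supplier version lies between $3$ and $7$ unless $\mathrm{NP}=\mathrm{RP}$. The exponent $O(g^4)$ makes the algorithm a theoretical one, and we have not evaluated it experimentally. It would be useful to reduce this exponent to $O(g)$, and to construct the partitions of Theorem 1 deterministically.
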